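# Logit Regularization Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex logit penalty, such as the one implicit in label smoothing, does not depend on the label of the sample it acts on. It can therefore be applied to unlabeled data. We determine how much a linear classifier gains from this in the signal-plus-noise model of Beck, Bar-Sinai and Levi, where supervised logit regularization needs as many labels as there are dimensions. For noiseless features in dimension $d$, with $K$ classes and $n\gg d$ samples in total, we prove that the sharp threshold for perfect generalization is
$$N\sim\frac{d}{2(K-1)\log(n/d)}$$
labels. A penalty that vanishes on the convex hull of the target logits attains it, and no convex symmetric penalty does better. When $K\gg\sqrt d$, one label per class and $(1+\varepsilon)d$ unlabeled samples suffice. For two classes we find the exact threshold at every ratio of unlabeled to labeled data. At every positive level of feature noise we also find the optimal penalty, and it strictly outperforms Fisher's Linear Discriminant, the supervised optimum.

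## 1 Introduction

Label smoothing (Szegedy et al., 2016) amounts to adding a convex penalty on the logits to the cross-entropy loss. Beck, Bar-Sinai and Levi (2026) studied such penalties in linear classifiers. They showed that the logits cluster around finite targets, and that on Gaussian populations every such penalty leads to Fisher's Linear Discriminant. When the signal feature is noiseless, the penalty lowers the number of labels needed for perfect generalization from $2d$ to $d$.

In their loss, the label enters only through the cross-entropy term. This suggests a question: *what can a convex logit penalty extract from samples that have no label?*

One might expect very little. Semi-supervised methods usually push unlabeled logits away from zero, which takes a nonconvex penalty (Grandvalet and Bengio, 2004). A convex even penalty can only pull them toward zero. However, with noiseless features the correct classifier puts every unlabeled logit on a target, which is an extreme point of the convex hull of the targets. A classifier that relies on noise scatters the logits, and some may land outside the hull. Forbidding this overshoot is a convex requirement. Our contributions are the following.

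- **A further shift of the threshold.** For two classes and $\nu$ unlabeled samples per label, penalizing overshoot moves the critical ratio $d/N$ from $1$ to an explicit $\lambda_c(\nu)\sim2\log\nu$. No convex penalty moves it further (Theorem 3.2).

- **The optimal logit penalty.** With feature noise, we find the best accuracy attainable by any convex loss and penalty, and an explicit pair that attains it. It exceeds the accuracy of Fisher's discriminant for every $\nu>0$ (Theorem 4.1 and Corollary 4.2).

- **Sensitivity to the penalty.** On unlabeled data, the form of the penalty is decisive. The label-smoothing and quadratic penalties never pass $d/N=1$, whatever the value of $\nu$ (Proposition 4.3).

- **More classes need fewer labels.** With $K$ classes and abundant unlabeled data, the total number of labels needed falls by a further factor of $K-1$. The threshold is sharp however $K$ grows with $d$ (Theorem 5.2).

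## 2 Related Work

**Supervised Convex Losses.** Mai and Liao (2019) and Taheri et al. (2020) proved that the square loss, and hence Fisher's discriminant, is asymptotically optimal among smooth convex losses on Gaussian mixtures. This optimum and the threshold $N=d$ of Beck et al. (2026) are the benchmarks that we improve using unlabeled data.

**Convex Uses of Unlabeled Data.** Balsubramani and Freund (2015) obtain the penalty $(|z|-1)_+$ as the dual of a transductive game for aggregating classifiers. Krijthe and Loog (2018) show that a guaranteed improvement of the surrogate loss is impossible for decreasing convex losses, but possible for some losses that also increase. These works give worst-case guarantees, rather than label thresholds or optimal test accuracies. Relaxing a magnitude constraint to an inequality is also the idea behind PhaseMax (Bahmani and Romberg, 2017; Goldstein and Studer, 2018).

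**Gaussian Mixtures with Few Labels.** Lelarge and Miolane (2019) compute the semi-supervised Bayes risk when the noise is known to be isotropic. Feofanov et al. (2023) analyze a concave quadratic logit penalty combined with weight decay. For unknown covariance and no labels, Davis et al. (2021) give a spectral method that uses about $d^2$ samples. Lattice reduction needs only $d+1$ samples, but requires essentially noiseless features (Zadik et al., 2022). Our optimality statements concern convex objectives in logit space.

**High-Dimensional Geometry.** The curve $\lambda_c$ is the weak neighborliness threshold of Donoho and Tanner (2005), in the variational form used by Amelunxen et al. (2014). Its role in classification is what is new here. Our tools are the comparison inequality of Gordon (1985), a version of the Wasserstein bound of Montanari and Zhou (2022), and the theorem of Kashin (1977) and Garnaev and Gluskin (1984).

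## 3 Logit Regularization on Unlabeled Data

### 3.1 Setup

We begin with two classes and zero bias. There are $n=N+M$ samples, of which the first $N$ are labeled. As in Beck et al. (2026), we multiply each input by its true label and write $z_j=S^\top x_j$. The objective is
$$\mathcal L(S)=\sum_{i\le N}\ell(z_i)+\sum_{j>N}f(z_j).\tag{1}$$
We call $(\ell,f)$ a *convex pair* if $\ell,f:\mathbb R\to\mathbb R$ are convex and $f$ is even. Because $f$ is even, the second sum can be computed without the missing labels. The loss $\ell$ may be any logit-regularized cross-entropy.

When (1) has minimizers, $S_{\min}$ denotes the one with the smallest $\sum_{j\le n}z_j^2$. Statements about $S_{\min}$ refer to pairs for which it exists.

The data have a signal of size $\mu_f$, Gaussian noise of scale $\sigma_f$ along the signal, and orthogonal Gaussian noise of scale $\sigma_n>0$. Rescaling the coordinates does not change the attainable logits, so we may take
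$$x_j=(1+r\gamma_j,\ \xi_j)\in\mathbb R\times\mathbb R^{d-1},\qquad r=\sigma_f/\mu_f,$$
with all $\gamma_j,\xi_j$ independent and standard Gaussian. A linear change of variables reduces any $\mathcal N(\mu,\Sigma)$ to this form, with $r^{-2}=\mu^\top\Sigma^{-1}\mu$.

For $S=(m,w)$, the test logit has mean $m$ and variance $s^2=r^2m^2+|w|^2$. The accuracy $\mathcal A(S)=\mathbb P(S^\top x>0)$ equals $\Phi(m/s)$ when $s>0$.

Until Section 5 we let $N\to\infty$ with
$$d/N\to\lambda,\qquad M/N\to\nu>0,\qquad 0<\lambda<1+\nu .$$
Throughout, $G$ is a standard normal variable, and "with high probability" means with probability tending to one. Statements about every convex pair hold on a single event, so the pair may be tuned on the data.

### 3.2 Dead-Zone Penalties

We call $(\ell,f)$ a *dead-zone pair* if $\ell$ has a unique minimizer $z^*>0$ and $f$ is minimized exactly on $[-z^*,z^*]$. An example is label smoothing on the labeled data together with $f(z)=(|z|-z^*)_+^2$.

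We call the labeled points *exposed* if some affine hyperplane of $\mathbb R^{d-1}$ contains $\xi_1,\dots,\xi_N$ and has all the other $\xi_j$ on one closed side.

**Proposition 3.1 (Face criterion).** *Let $r=0$. If the labeled points are not exposed, then $z^*e_1$ is the unique minimizer for every dead-zone pair. If they are exposed, then no convex pair has a positive multiple of $e_1$ as its unique minimizer.*

*Proof.* The points are exposed exactly when some $v\ne0$ satisfies
$$v^\top x_i=0\quad(i\le N),\qquad v^\top x_j\le0\quad(j>N).\tag{2}$$
For a dead-zone pair, $z^*e_1$ minimizes every term of (1). Any other minimizer $S$ must do the same, and then $v=S-z^*e_1$ satisfies (2).

Conversely, let $v\neq0$ satisfy (2) and let $m>0$. For small $t>0$, passing from $me_1$ to $me_1+tv$ keeps the labeled logits fixed and keeps the unlabeled logits in $[0,m]$. Since $f$ is nondecreasing there, the objective does not increase. ∎

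### 3.3 Shift of the Interpolation Threshold

Define
$$\lambda_c(\nu)=\min_{\tau\in\mathbb R}\Big[1+\tau^2+\nu\,\mathbb E(G-\tau)_+^2\Big].\tag{3}$$
The minimum is attained at some $\tau\ge0$.

**Theorem 3.2 (Noiseless features).** *Let $r=0$.*

*(a) If $\lambda<\lambda_c(\nu)$, then with high probability every dead-zone pair has the unique minimizer $z^*e_1$, whose accuracy is one.*

*(b) If $\lambda>\lambda_c(\nu)$, there is $\eta>0$ such that, with high probability, every convex pair has $\mathcal A(S_{\min})\le1-\eta$.*

The proof is in Appendix B.2. At $\nu=0$, formula (3) gives the supervised threshold $\lambda_c=1$. For $\nu=1,10,100$ it gives about $1.4$, $2.7$ and $5.2$, and it grows like $2\log\nu$.

In compressed sensing, a nonnegative sparse vector is recoverable when its support spans a face of the polytope of measurement columns. By Proposition 3.1, semi-supervised logit regularization succeeds exactly when that recovery problem fails.

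## 4 The Optimal Logit Penalty

### 4.1 The Best Attainable Accuracy

We now allow feature noise. For $0<m<1/r$ and $\tau\ge0$, with the convention $1/0=\infty$, define
$$h_{m,\tau}(t)=\operatorname{sgn}(t)\big(|t|-(m+\tau)\tanh(m|t|)\big)_+,$$
$$Q(m,\tau)=1+\tau^2+\nu\,\mathbb E\,h_{m,\tau}(m+G)^2,$$
$$\Lambda(m)=(1-r^2m^2)\min_{\tau\ge0}\frac{Q(m,\tau)}{(1+r^2m\tau)^2},\qquad m_\star=\sup\{m:\Lambda(m)\ge\lambda\}.\tag{4}$$

**Theorem 4.1 (Optimal convex pair).** *Suppose that $r>0$, or that $r=0$ and $\lambda>\lambda_c(\nu)$. Then $0<m_\star<1/r$, and the following hold.*

*(a) For every $\varepsilon>0$, with high probability every convex pair has $\mathcal A(S_{\min})\le\Phi(m_\star+\varepsilon)$.*

*(b) Let $r>0$, and let $\tau$ attain the minimum in (4) at $m=m_\star$. Put*
$$h=h_{m_\star,\tau},\qquad\theta=m_\star+\tau,\qquad a=\frac{1-r^2m_\star^2}{1+r^2m_\star\tau}\in(0,1).$$
*The relations*
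$$\ell_\star(z)=\frac{a}{2(1-a)}(z-\theta)^2,\qquad f_\star'\big(t-ah(t)\big)=ah(t),\qquad f_\star(0)=0$$
*define a convex pair, and for this pair $\mathcal A(S_{\min})\to\Phi(m_\star)$ in probability.*

The proof is in Appendices B.2 and B.3. Whenever $\theta m_\star>1$, and in particular whenever $m_\star\ge1$, the optimal penalty vanishes on an interval around zero. Dead zones therefore persist under feature noise.

### 4.2 Consequence: Improving on Fisher's Linear Discriminant

**Corollary 4.2.** *For $r>0$,*
$$\frac{(1-\lambda)_+}{r^2+\lambda r^4}<m_\star^2<\frac1{r^2+\lambda r^4}.\tag{5}$$
*The upper bound is approached as $\nu\to\infty$. For fixed $\lambda$ and $\nu$, we have $r^2m_\star^2\to(1-\lambda/\lambda_c(\nu))_+$ as $r\to0$.*

The proof is in Appendix B.1. For $\lambda<1$, the left side of (5) is the limiting value of $m^2/s^2$ for Fisher's discriminant. The right side is its value for $\Sigma^{-1}\hat\mu$, which combines the labeled sample mean with the *true* within-class covariance. Unlimited unlabeled data are thus worth exactly as much to a convex penalty as knowledge of $\Sigma$ is to Fisher's rule. At $\lambda=0.7$ and $r=0.5$, the setting of Figure 1 in Beck et al. (2026), the two accuracies are about $84\%$ and $97\%$.

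The last statement of the corollary says that, at low noise, each label counts as $\lambda_c(\nu)$ labels.

### 4.3 Sensitivity to the Logit Penalty

The two standard penalties are $z^2$ and the label-smoothing penalty $\log(2+2\cosh z)$. Both have a derivative that is concave on $[0,\infty)$, and this prevents them from passing $\lambda=1$.

**Proposition 4.3 (Standard penalties).** *Let $r\ge0$, $\lambda>1$ and $\varepsilon>0$. With high probability, every convex pair in which $f$ is differentiable and $f'$ is concave on $[0,\infty)$ satisfies*
$$\mathcal A(S_{\min})\le\Phi\big((\lambda-1)^{-1/2}+\varepsilon\big).$$

The proof is in Appendix B.4. For example, at $r=0$, $\lambda=2$ and $\nu=10$, these penalties reach at most about $84\%$ accuracy, while a dead-zone pair makes no errors.

## 5 Generalization to Many Classes

### 5.1 Setup

We use the noiseless multi-class model of Beck et al. (2026). There are $2\le K\le d$ affinely independent class means. A sample is its class mean plus standard Gaussian noise $\xi\in\mathbb R^p$ in the orthogonal complement of the signal subspace, where $p=d-K+1$. The affine functions of the input are exactly those of the form $b_c+w^\top\xi$ on class $c$, with $b\in\mathbb R^K$ and $w\in\mathbb R^p$.

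Each class has $N/K\ge1$ labeled and $M/K$ unlabeled samples. We write $c_j$ for the class of sample $j$, and $I_c$ for the set of all training samples in class $c$.

The logit vector $z(x)\in\mathbb R^K$ is affine in $x$. We remove the softmax shift by requiring $\sum_kz_k=0$. The objective is
$$\sum_{i\le N}\ell(z(x_i),c_i)+\sum_{j>N}f(z(x_j)).$$
We call $(\ell,f)$ a *symmetric convex pair* if both functions are convex in $z$ and invariant under relabeling of the classes. A pair *generalizes perfectly* if its minimizer is unique and has test accuracy one.

Suppose that $\ell(\cdot,c)$ has the unique minimizer $\zeta_c=z^*(e_c-\mathbf 1/K)$ with $z^*>0$, as label smoothing does. The corresponding *simplex pair* uses
$$f(z)=\operatorname{dist}\big(z,\operatorname{conv}\{\zeta_1,\dots,\zeta_K\}\big)^2 .$$

### 5.2 Simplex Rigidity

A *flex* is a nonzero tuple $v=(v_1,\dots,v_K)$ of affine functions such that
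$$\sum_kv_k=0,\qquad v_k(x_i)=0\quad(i\le N),\qquad v_k(x_j)\ge0\quad(j>N,\ k\ne c_j).$$

**Proposition 5.1 (The simplex penalty is optimal).** *If there is no flex, every simplex pair generalizes perfectly. If there is a flex, no symmetric convex pair does.*

*Proof.* For a simplex pair, the classifier that sends class $c$ to $\zeta_c$ minimizes every term of the objective. Any other minimizer does too, so it has the same labeled logits and keeps the unlabeled logits in the simplex. The difference of the two classifiers is then a flex.

Conversely, suppose that a symmetric convex pair generalizes perfectly. The noise weights of its $K$ logits must coincide, since otherwise some margin is a nondegenerate Gaussian. They sum to zero, so they vanish, and each class $c$ is sent to a constant vector $\zeta_c$.

The classes are balanced, so for each permutation $\pi$ the classifier $c\mapsto\pi^{-1}\zeta_{\pi c}$ has the same objective value. Uniqueness gives $\zeta_{\pi c}=\pi\zeta_c$. Hence $\zeta_c=z^*(e_c-\mathbf 1/K)$ with $z^*>0$, and $f(\zeta_c)$ does not depend on $c$.

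Adding a small positive multiple of a flex would keep the labeled logits fixed and the unlabeled logits in $\operatorname{conv}\{\zeta_c\}$. By convexity the objective would not increase, contradicting uniqueness. ∎

### 5.3 The Label Threshold

**Theorem 5.2 (Many classes).** *Fix $\varepsilon\in(0,1)$. Let $d\to\infty$, with $K,N,n$ depending arbitrarily on $d$, and put*
$$N_c=\frac d{2(K-1)\log(n/d)} .$$
*The following hold with high probability.*

*(a) If $n/d\to\infty$ and $N\ge(1+\varepsilon)N_c$, every simplex pair generalizes perfectly.*

*(b) If $n/d\to\infty$ and $N\le(1-\varepsilon)N_c$, no symmetric convex pair generalizes perfectly.*

*(c) If $n\ge(1+\varepsilon)d$ and $N\ge C_\varepsilon d/K$, where $C_\varepsilon$ depends only on $\varepsilon$, every simplex pair generalizes perfectly.*

The proof is in Appendix C. The factor $K-1$ arises because the logits sum to zero. A flex must raise all $K-1$ wrong-class logits above the noise, so it lowers the correct logit by their sum.

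Part (c) shows that one label per class suffices once $K\ge\sqrt{C_\varepsilon d}$. Its condition on $n$ is tight up to the factor $1+\varepsilon$. Indeed, if $n\le d$, some nonzero affine function $u$ vanishes on all samples, and $(u,-u,0,\dots,0)$ is a flex. Thus, with many classes, the total sample size is essentially the supervised one, but only a fraction $O(1/K)$ of the samples needs labels.

## 6 Conclusion

Logit regularization creates finite targets, and their convex hull gives a constraint that can be checked without labels. For noiseless features, enforcing this constraint is the best possible convex use of unlabeled logits. It lowers the label requirement from $d$ to $d/(2(K-1)\log(n/d))$. For two classes with noisy features, the optimal penalty improves on Fisher's discriminant and approaches its known-covariance version. The form of the penalty, which matters little with full supervision, decides whether the threshold moves at all.

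**Limitations and Future Work.** Our analysis assumes linear models and Gaussian noise, and we report no experiments. The impossibility results concern objectives that see the weights only through the logits. They do not cover weight decay, nonconvex penalties, or other rules for choosing among tied minimizers. The optimal pair of Theorem 4.1 depends on the noise level $r$. For $K\ge3$, we have not determined the exact threshold at fixed $K$ and finite $n/d$, or the optimal penalty under feature noise.

# Appendices

## A Gaussian Comparison Tools

We use Gordon's inequality in the form of Thrampoulidis et al. (2015), with general index sets. The Euclidean norm is written $|\cdot|$.

**Lemma A.1 (Gordon).** *Let $A,B$ be compact sets, and let $u=u(a)$, $v=v(b)$ and $\Theta=\Theta(a,b)$ be continuous. Let the matrix $\Gamma$ and the vectors $\chi,\omega$ be independent and standard Gaussian. For every $t$,*
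$$\mathbb P\Big(\min_a\max_b\,[v^\top\Gamma u+\Theta]<t\Big)\le2\,\mathbb P\Big(\min_a\max_b\,\big[|u|\chi^\top v+|v|\omega^\top u+\Theta\big]\le t\Big).$$

*Proof.* Add $|u||v|G$ to the first process, with $G$ independent. Its covariance then exceeds that of the second by $(|u||u'|-u^\top u')(|v||v'|-v^\top v')$. This is nonnegative, and it vanishes when $a=a'$. These are the hypotheses of Gordon's (1985) theorem, so on finite index sets the first min-max stochastically dominates the second. Pass to compact sets by continuity and condition on $G\le0$. ∎

We call the second min-max the *auxiliary problem*.

**Sorted vectors.** For $y,y'\in\mathbb R^n$, put $\langle y,y'\rangle=N^{-1}\sum_jy_jy_j'$, with norm $\|\cdot\|$. Let $y^\uparrow$ be the pair of empirical quantile functions of the labeled and the unlabeled entries. We regard it as an element of $L^2(0,1)\oplus L^2(0,1)$, with weights $1$ and $M/N$.

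Sorting preserves the norm and is 1-Lipschitz. Moreover, $\langle y,y'\rangle\le\langle y^\uparrow,y'^\uparrow\rangle$, with equality if one permutation of each group sorts both vectors.

Put $H=(\Phi^{-1},\Phi^{-1})$ and $D(y)=\|y^\uparrow-H\|$. The data matrix is $X=[\mathbf 1+r\gamma,\ \Xi]$. Replacing $M/N$ by $\nu$ below adds only $o(1)$ errors.

**Lemma A.2.** *There is $\delta=\delta_N\to0$ such that the following hold with high probability.*

*(P) For all $c\in\mathbb R$ and $w\in\mathbb R^{d-1}$, with $s^2=c^2+|w|^2$,*
$$\|(c\gamma+\Xi w)^\uparrow-sH\|\le\sqrt\lambda\,|w|+\delta s.$$

*(D) For all $g$ with $\Xi^\top g=0$, and all $c^2+\rho^2=1$ with $\rho\ge0$,*
$$\langle g^\uparrow,H\rangle\ge c\langle\gamma,g\rangle+(\rho\sqrt\lambda-\delta)\|g\|.$$

Part (P) is a two-group version of the bound of Montanari and Zhou (2022).

*Proof.* We apply Lemma A.1 conditionally on $\gamma$. Write $\chi$ for the auxiliary Gaussian vector in $\mathbb R^n$ and $\omega$ for the one in $\mathbb R^{d-1}$. In probability,
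$$|\omega|/\sqrt N\to\sqrt\lambda,\qquad\sup_{c^2+\rho^2=1}D(c\gamma+\rho\chi)\to0 .$$
The second limit holds pointwise by the law of large numbers in Wasserstein distance. It is uniform because $D$ is 1-Lipschitz and $\|\gamma\|,\|\chi\|$ are bounded with high probability.

For (P), take $s=1$. Choose a constant $R$ that bounds every $\|c\gamma+\Xi w\|$ with high probability, and consider
$$\min_{c^2+|w|^2=1,\ \|y\|\le R}\ \max_{\|v\|=1}\ \Big[\langle v,c\gamma+\Xi w-y\rangle-D(y)+\sqrt\lambda|w|\Big].$$
After maximizing over $v$, the auxiliary objective is
$$\big\|c\gamma+|w|\chi-y\big\|-D(y)+\frac{\omega^\top w}{\sqrt N}+\sqrt\lambda|w|\ \ge\ -D(c\gamma+|w|\chi)-o(1).$$
So the original value is at least $-o(1)$. Choosing $y=c\gamma+\Xi w$ gives (P).

For (D), consider
$$\min_{c,\rho,\ \|g\|=1}\ \max_{|w|=1}\ \Big[\rho\langle g,\Xi w\rangle+\langle g^\uparrow,H\rangle-c\langle\gamma,g\rangle-\rho\sqrt\lambda\Big].$$
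After maximizing over $w$, the auxiliary objective is
$$\langle g^\uparrow,H\rangle-\langle g,c\gamma-\rho\chi\rangle+o(1)\ \ge\ -D(c\gamma-\rho\chi)-o(1).$$
Again the original value is at least $-o(1)$, which gives (D). ∎

Until Appendix C we work on the event of Lemma A.2. The next lemma gives a two-group form of the usual fixed-point equations (El Karoui et al., 2013; Mai and Liao, 2019). Here $\operatorname{prox}_{\kappa\ell}$ is the inverse of $\mathrm{id}+\kappa\,\partial\ell$.

**Lemma A.3.** *Let $S=(m,w)$ have $s=1$, and put $z=XS$. Suppose that $g\ne0$ satisfies $X^\top g=0$, with $g_i\in\partial\ell(z_i)$ for $i\le N$ and $g_j\in\partial f(z_j)$ for $j>N$. Then there is $\kappa\ge0$ such that*
$$\psi_L=\mathrm{id}-\operatorname{prox}_{\kappa\ell},\qquad\psi_U=\mathrm{id}-\operatorname{prox}_{\kappa f},\qquad\Psi=\big(\psi_L(m+\Phi^{-1}),\ \psi_U(m+\Phi^{-1})\big)$$
*satisfy*
$$\langle\Psi,H\rangle=\lambda,\qquad\langle\Psi,1\rangle=-\lambda r^2m,\qquad\|\Psi\|^2=\lambda(1-r^2m^2),\tag{6}$$
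*up to $o(1)$ errors that are uniform in $(\ell,f,S,g)$.*

Both $\psi_L$ and $\psi_U$ are nondecreasing and 1-Lipschitz, and $\psi_U$ is odd.

*Proof.* Multiply $\ell$ and $f$ by a common constant so that $\|g\|=1$. Put
$$c=rm,\quad\rho=|w|,\quad\kappa=\rho\sqrt\lambda,\quad k=\langle\gamma,g\rangle,\quad R=\sqrt{\lambda+k^2},$$
$$y=\langle g^\uparrow,H\rangle,\qquad e=m+H-z^\uparrow .$$
The first coordinate of $X^\top g=0$ gives $\langle g,1\rangle=-rk$. By convexity, one permutation of each group sorts both $z$ and $g$, so $\langle z^\uparrow,g^\uparrow\rangle=\langle z,g\rangle=0$. Hence $\langle e,g^\uparrow\rangle=y-ck$.

Optimizing (D) over its parameters gives $y\ge R-\delta$. Together with Cauchy–Schwarz and (P), this yields
$$\kappa-\delta\le R-ck-\delta\le y-ck\le\|e\|\le\kappa+\delta .$$
Also $R\le\|H\|+\delta$ is bounded. The chain therefore implies
$$\|e-\kappa g^\uparrow\|^2\le4\kappa\delta+\delta^2,\qquad|y-R|\le\delta,$$
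$$\big|(k,\sqrt\lambda)-R(c,\rho)\big|^2=2R(R-ck-\kappa)\le4R\delta .$$
Thus $\kappa y=\lambda+o(1)$ and $\kappa k=\lambda c+o(1)$, so (6) holds for $\kappa g^\uparrow$ up to $o(1)$.

Finally, $\kappa g^\uparrow$ is obtained by applying $(\psi_L,\psi_U)$ to $z^\uparrow+\kappa g^\uparrow$, which is within $o(1)$ of $m+H$. The maps are 1-Lipschitz, so $\|\Psi-\kappa g^\uparrow\|=o(1)$. ∎

## B Complementary Details for Sections 3 and 4

Let $T=m+G$ and $\theta=m+\tau$. We have $\mathbb E[\operatorname{sgn}T\mid|T|]=\tanh(m|T|)$. Hence every odd, nondecreasing, Lipschitz function $\psi$ satisfies
$$\mathbb E\,\psi(T)(G-\tau)=\mathbb E\,\psi(|T|)\big(|T|-\theta\tanh(m|T|)\big)\le\mathbb E\,\psi(T)h_{m,\tau}(T).\tag{7}$$
The function $t-\theta\tanh(mt)$ is convex on $[0,\infty)$, vanishes at $0$, and has slope at most one. So $h_{m,\tau}$ is itself odd, nondecreasing and 1-Lipschitz. Equality holds in (7) for $\psi=h_{m,\tau}$.

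### B.1 The Scalar Problem

Write $\beta=r^2m$ and $F(m,\tau)=Q(m,\tau)/(1+\beta\tau)^2$, and abbreviate $h_{m,\tau}(T)$ to $h$. Then $\partial_\tau Q=2\tau-2\nu\,\mathbb Eh$, where $\mathbb Eh>0$. Consequently,
$$\tfrac12(1+\beta\tau)^3\,\partial_\tau F=\tau-\beta-\nu(1+\beta\tau)\,\mathbb Eh-\nu\beta\,\mathbb Eh^2 .$$
This is negative at $\tau=0$. For large $\tau$, the function $h_{m,\tau}$ vanishes on $[-\theta/2,\theta/2]$ and is bounded in absolute value by $|t|$. The expression is therefore positive for all large $\tau$, locally uniformly in $m$. It follows that the minimum in (4) is attained at a positive stationary point, and that $\Lambda$ is continuous.

For every $\tau_0>0$,
$$F(m,\tau)\ge(\beta+1/\tau_0)^{-2}\qquad(\tau\ge\tau_0),\tag{8}$$
so only bounded $\tau$ matter when $\beta\to0$. Uniformly for bounded $\tau$,
$$Q\to1+\tau^2+\nu\quad(m\to0),\qquad Q\to1+\tau^2+\nu\,\mathbb E(G-\tau)_+^2\quad(m\to\infty).\tag{9}$$
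Thus $\Lambda(0+)=1+\nu>\lambda$. As $m\to1/r$, the function $\Lambda$ tends to $0$ if $r>0$ and to $\lambda_c(\nu)$ if $r=0$. Under the hypotheses of Theorem 4.1, we conclude that $0<m_\star<1/r$ and $\Lambda(m_\star)=\lambda$.

*Proof of Corollary 4.2.* We have $Q>1+\tau^2\ge(1+\beta\tau)^2/(1+\beta^2)$. Also, $F$ eventually increases in $\tau$ to the limit $\beta^{-2}$. Hence
$$(1+\beta^2)^{-1}<\min_\tau F<\beta^{-2}.$$
Substituting into $\Lambda(m_\star)=\lambda$ gives (5).

For fixed $m$ and $\nu\to\infty$, we have $Q\to\infty$ uniformly for bounded $\tau$. By (8), $\min_\tau F\to\beta^{-2}$. So every $m$ with $m^2<1/(r^2+\lambda r^4)$ eventually satisfies $\Lambda(m)>\lambda$.

As $r\to0$, (8) and (9) give $\Lambda(c/r)\to(1-c^2)\lambda_c(\nu)$, uniformly for $c\in[c_0,1)$ and any fixed $c_0>0$. This proves the last claim. ∎

### B.2 The Upper Bound and the Threshold

*Proof of Theorem 4.1(a).* We show that $S_{\min}=(m,w)$ satisfies $m\le(m_\star+\varepsilon)s$.

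**Reduction to strictly convex pairs.** Add $\eta z^2$ to both $\ell$ and $f$. Since $X$ has full column rank, the resulting minimizer converges to $S_{\min}$ as $\eta\downarrow0$. The desired inequality is a closed condition, so we may assume that $\ell$ and $f$ are strictly convex. We may also assume that $m>0$.

Optimality gives a vector $g$ of subgradients with $X^\top g=0$. If $g=0$, then all unlabeled logits vanish and all labeled logits equal one nonzero number. The indicator of the labeled set would then lie in the column space of $X$. This has probability zero because $n>d$. So $g\ne0$.

**The case $s=0$.** Here $r=0$ and all logits equal $m>0$. Hence $g_j>0$ for $j>N$, and $\langle g,1\rangle=0$. By (D), for every $\tau$,
$$(\sqrt\lambda-\delta)\|g\|\le\langle g^\uparrow,H-\tau\rangle\le\|g\|\Big(1+\tau^2+\tfrac MN\,\mathbb E(G-\tau)_+^2\Big)^{1/2}.$$
For large $N$ this contradicts $\lambda>\lambda_c(\nu)$.

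**The case $s>0$.** Rescale the arguments of $\ell$ and $f$ so that $s=1$, and apply Lemma A.3. For each fixed $\tau\ge0$, equations (6) and (7) and Cauchy–Schwarz give
$$\lambda(1+r^2m\tau)-o(1)\le\langle\Psi,H-\tau\rangle\le\sqrt{\lambda(1-r^2m^2)\,Q(m,\tau)}+o(1).$$
Suppose that the claim fails along a subsequence. We may assume that $m\to m_\infty\in[m_\star+\varepsilon,1/r]$. Pass to the limit for each $\tau$.

- If $m_\infty<1/r$, we get $\Lambda(m_\infty)\ge\lambda$.
- If $m_\infty=1/r<\infty$, we get $\lambda\le0$.
- If $m_\infty=\infty$, then $r=0$, and (9) gives $\lambda\le\lambda_c(\nu)$.

Each of these is a contradiction. ∎

*Proof of Theorem 3.2.* Part (b) follows from Theorem 4.1(a), since $m_\star<\infty$.

For (a), suppose that $v=(m,w)\ne0$ satisfies (2). Then $w\ne0$, and we normalize $|w|=1$. The vector $Xv$ vanishes on the labeled samples and is nonpositive on the others. By (P),
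$$\lambda+o(1)\ge\|(Xv)^\uparrow-m-H\|^2\ge1+m^2+\tfrac MN\,\mathbb E(G+m)_+^2\ge\lambda_c(M/N).$$
For large $N$ this contradicts $\lambda<\lambda_c(\nu)$. Proposition 3.1 completes the proof. ∎

### B.3 Attainment

*Proof of Theorem 4.1(b).* Since $a<1$, the map $t\mapsto t-ah(t)$ is an odd increasing bijection. So $f_\star'$ is well defined, odd, nondecreasing and Lipschitz. Since $h(t)\ge t-\theta$ for $t\ge0$, the penalty $f_\star$ grows quadratically.

**A solution of (6).** Let $\beta=r^2m_\star$ and $Q=Q(m_\star,\tau)$, and put
$$\Psi_0=\big(\Phi^{-1}-\tau,\ h(m_\star+\Phi^{-1})\big).$$
In the limit $M/N=\nu$, equality in (7) gives $\|\Psi_0\|^2=\langle\Psi_0,H-\tau\rangle=Q$. Stationarity in $\tau$ gives
$$\langle\Psi_0,1\rangle=-\tfrac12\partial_\tau Q=-\frac{\beta Q}{1+\beta\tau},\qquad\text{and hence}\qquad\langle\Psi_0,H\rangle=\frac Q{1+\beta\tau}.$$
Since $\Lambda(m_\star)=\lambda$, we have $a=\lambda(1+\beta\tau)/Q$. Therefore $\Psi=a\Psi_0$ satisfies (6) at $m=m_\star$.

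Put $Z=m_\star+H-\Psi$. By construction, applying $(\ell_\star',f_\star')$ to $Z$ gives $\Psi$. By (6), $\langle Z,\Psi\rangle=o(1)$.

**Comparison with the minimizer.** Let $S=(m,w)$ minimize (1). Put $z=XS$, and let $g$ be the vector of loss derivatives at $z$. Write
$$c=rm,\qquad\rho=|w|,\qquad c_\star=rm_\star,\qquad\rho_\star=\sqrt{1-c_\star^2}.$$
Quadratic growth and $\mathcal L(S)\le\mathcal L(0)$ show that $\|z\|$ and $\|g\|$ are bounded. By (P) and $|m|\le s/r$, there is a constant $C$ with
$$\big(\sqrt{1+\nu}-\sqrt\lambda-o(1)\big)s\le\|z\|\le Cs.\tag{10}$$
In particular, $s$ and $m$ are bounded. From (P) and (6),
$$\langle z^\uparrow,\Psi\rangle\ge\langle m+sH,\Psi\rangle-\sqrt\lambda\rho\|\Psi\|-o(1)=\lambda(s-cc_\star-\rho\rho_\star)-o(1).$$
From $\langle g,1\rangle=-r\langle\gamma,g\rangle$ and (D) at $(c_\star,\rho_\star)$,
$$\langle Z,g^\uparrow\rangle=-c_\star\langle\gamma,g\rangle+\langle H,g^\uparrow\rangle-\langle\Psi,g^\uparrow\rangle\ge-o(1).$$
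Since $\langle z^\uparrow,g^\uparrow\rangle=0$, these estimates give
$$\langle z^\uparrow-Z,\ g^\uparrow-\Psi\rangle+\lambda(s-cc_\star-\rho\rho_\star)\le o(1).$$
The first term is nonnegative by convexity, and the second by Cauchy–Schwarz. So both tend to zero.

Because $\ell_\star$ is strongly convex, the labeled part of $z^\uparrow$ converges to the labeled part of $Z$, which is nonzero. By (10), $s$ stays bounded away from zero. The second term then forces $c/s\to c_\star$, that is, $m/s\to m_\star$. ∎

### B.4 Standard Penalties

*Proof of Proposition 4.3.* Adding $\eta z^2$ and rescaling both preserve the assumption on $f$. As in Appendix B.2, we may therefore assume strict convexity, $m>0$ and $g\ne0$.

If $s=0$, then $g$ is a positive constant on the unlabeled samples. This would put $\sum_{j>N}\xi_j$ in the span of $\xi_1,\dots,\xi_N$, which has probability zero because $N<d-1$. So we may take $s=1$ and apply Lemma A.3.

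On $[0,\infty)$, the map $\operatorname{prox}_{\kappa f}$ is the inverse of an increasing concave function. Hence $\psi_U$ is concave there, and $\psi_U'$ is a mixture of indicators of symmetric intervals. It follows that $u(t)=\mathbb E\psi_U(t+G)$ is concave on $[0,\infty)$. Since $u(0)=0$, we get $u(m)\ge m\,u'(m)$.

Put $b=\mathbb E\psi_L'(m+G)\in[0,1]$. By Gaussian integration by parts, the first equation of (6) reads $b+\nu u'(m)=\lambda+o(1)$. The second equation then gives
$$-\mathbb E\psi_L(m+G)\ge m\big(\lambda-b-o(1)\big)-o(1).$$
The third equation and Bessel's inequality give $b^2+(\mathbb E\psi_L(m+G))^2\le\lambda+o(1)$. Therefore
$$m\le\frac{\sqrt{\lambda-b^2}}{\lambda-b}+o(1)\le\frac1{\sqrt{\lambda-1}}+o(1),$$
where the last step uses $(\lambda-b)^2-(\lambda-1)(\lambda-b^2)=\lambda(1-b)^2$. ∎

## C Complementary Details for Section 5

By Proposition 5.1, it suffices to decide whether a flex exists. Let $\bar\xi_c$ be the mean noise of the labeled samples in class $c$. A flex vanishes on these samples, so on class $c$ it has the form
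$$v_k=w_k^\top(\xi-\bar\xi_c),\qquad\sum_kw_k=0,\qquad\sum_k|w_k|>0.\tag{11}$$

We will use the following consequence of Lemma A.1. For a compact set $B$ and a standard Gaussian matrix $\Xi$ with $p$ columns,
$$\mathbb P\Big(\min_{|w|=1}\max_{y\in B}y^\top\Xi w<t\Big)\le2\,\mathbb P\Big(\max_{y\in B}\big[y^\top\chi-|y||\omega|\big]\le t\Big),\tag{12}$$
where $\omega\in\mathbb R^p$.

### C.1 Proof of Theorem 5.2(a)

A flex has $v_k\ge0$ on $I_c$ for every $c\ne k$. Summing over these pairs and using (11), we obtain
$$\sum_k\sum_{c\ne k}\max_{j\in I_c}(-w_k^\top\xi_j)\le-\sum_k\sum_{c\ne k}w_k^\top\bar\xi_c=\sum_cw_c^\top(\bar\xi_c-\bar\xi),\tag{13}$$
where $\bar\xi=K^{-1}\sum_c\bar\xi_c$.

Each $\bar\xi_c-\bar\xi$ has law $\mathcal N(0,\frac{K-1}NI_p)$. By Gaussian concentration and a union bound, the right side of (13) is at most
$$(1+o(1))\sqrt{(K-1)d/N}\ \sum_c|w_c|.$$

To bound the left side, choose $q=\lceil d/K\rceil$ disjoint blocks of size $b=\lfloor n/(2d)\rfloor$ in each class. This is possible because $Kq\le2d$. Let $\mu_b\sim\sqrt{2\log(n/d)}$ be the expected maximum of $b$ independent standard Gaussians.

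Fix $k$. There are $J=(K-1)q\ge d/2$ blocks outside class $k$. Let $B$ consist of the $0/1$ vectors that select one sample from each of them, so that $|y|=\sqrt J$ on $B$. Except with probability $2e^{-d/4}$,
$$\max_{y\in B}y^\top\chi>J(\mu_b-1),\qquad|\omega|\le3\sqrt J .$$
Apply (12), divide by $q$, and take a union bound over $k$. With high probability, for all $k$ and $w$,
$$\sum_{c\ne k}\max_{j\in I_c}w^\top\xi_j\ge(K-1)(\mu_b-4)\,|w|.$$
Thus a flex forces $(K-1)(\mu_b-4)\le(1+o(1))\sqrt{(K-1)d/N}$. This says that $N\le(1+o(1))N_c$, contrary to the hypothesis. ∎

### C.2 Proof of Theorem 5.2(b)

We use the theorem of Kashin (1977) and Garnaev and Gluskin (1984). There is an absolute constant $C$ such that, if $\Gamma$ is a standard Gaussian $q\times M$ matrix with $q<M$, then with probability tending to one as $q\to\infty$,
$$|y|\le\kappa\|y\|_1\quad\text{for all }y\in\ker\Gamma,\qquad\kappa=C\sqrt{\log(eM/q)/q}.$$
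By $\ell_1$–$\ell_\infty$ duality, every $E\in\mathbb R^M$ then satisfies
$$\min_u\|E-\Gamma^\top u\|_\infty\le\kappa|E|.\tag{14}$$

Put $L=\log(n/d)$. The hypothesis gives $K^2\le NK\le d/L=o(d)$. In particular, $N=o(d)$ and $p\sim d$.

**An approximate flex.** Let $\Xi_L$ be the $N\times p$ matrix of labeled noise vectors. With high probability its smallest singular value is at least $(1-o(1))\sqrt d$, and we condition on such a $\Xi_L$.

Define $Y_{ik}=K\,\mathbf 1\{c_i=k\}-1$. Let $W=\Xi_L^+Y$, with columns $w_k$, where $\Xi_L^+$ is the pseudoinverse. Then $\Xi_LW=Y$ and $\sum_kw_k=0$. Since $Y^\top Y=N(KI-\mathbf 1\mathbf 1^\top)$, for large $d$ we have
$$|w_k|^2\le\sigma^2:=\frac{1-\varepsilon/2}{2L},\qquad\|W\|_{\rm op}^2\le2\sigma^2 .$$
The functions $w_k^\top\xi+1-K\,\mathbf 1\{c=k\}$ satisfy the equalities in the definition of a flex. They may violate a few of its inequalities, which we now repair.

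**The violations are small.** Fix $\eta\in(0,1)$ with $(1-\eta)^2\ge(1+\eta)(1-\varepsilon/2)$, and put $\beta=e^{-(1+\eta)L}$. For unlabeled $j$, define
$$E_{jk}=(\eta-1-w_k^\top\xi_j)_+\quad(k\ne c_j),\qquad R_j=\sum_{k\ne c_j}E_{jk},\qquad E_{jc_j}=\mathbb ER_j-R_j .$$
For $k\ne c_j$, Gaussian tail bounds give
$$\mathbb P(E_{jk}>0)\le\beta,\qquad\mathbb EE_{jk}\le\sigma\beta,\qquad\mathbb EE_{jk}^2\le\sigma^2\beta .$$
In particular, each row of $E$ has average $\mathbb ER_j/K\in[0,\sigma\beta]$.

The gradient of $R_j$ in $\xi_j$ is $-W\mathbf 1_V$, where $V=\{k\ne c_j:E_{jk}>0\}$. Its squared norm is at most $2\sigma^2|V|$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}R_j\le2\sigma^2K\beta$. Each column $E_k$ has $M/K$ own-class entries, so
$$\mathbb E|E_k|^2\le3M\sigma^2\beta\le3\sigma^2d\,e^{-\eta L}.$$
Moreover, $|E_k|$ is a $\sigma\sqrt{2K}$-Lipschitz function of the unlabeled noise. Since $K\le\sqrt d$, concentration and a union bound give, with high probability,
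$$\max_k|E_k|\le\sigma\big(\sqrt{3d}\,e^{-\eta L/2}+\sqrt{2K}\,d^{1/8}\big)=o(\sigma\sqrt d).$$

**The repair.** The projections of the unlabeled noise vectors onto $\ker\Xi_L$ form a standard Gaussian $(p-N)\times M$ matrix. For this matrix, $\kappa=O(\sqrt{L/d})$. By (14), there are $u_k\in\ker\Xi_L$ with
$$\max_{j>N,\ k}|u_k^\top\xi_j-E_{jk}|=o(\sigma\sqrt L)=o(1).$$
Let $\bar u$ be the average of the $u_k$. The row averages of $E$ are $o(1)$, so $\max_{j>N}|\bar u^\top\xi_j|=o(1)$. On class $c$, define
$$v_k=(w_k+u_k-\bar u)^\top\xi+1-K\,\mathbf 1\{c=k\}.$$
These functions sum to zero and vanish on the labeled samples. For unlabeled $j$ and $k\ne c_j$,
$$v_k(x_j)\ge1+w_k^\top\xi_j+E_{jk}-o(1)\ge\eta-o(1)>0 .$$
Hence $v$ is a flex. ∎

### C.3 Proof of Theorem 5.2(c)

Choose $K_0=K_0(\varepsilon)$ so that $n':=n(1-1/K)\ge(1+\varepsilon/2)d$ whenever $K\ge K_0$. Take $C_\varepsilon\ge2K_0$. If $K<K_0$, then $N>d$. The labeled samples then affinely span $\mathbb R^d$ almost surely, and there is no flex. So assume $K\ge K_0$.

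Let $\tilde\xi_c$ be the mean noise over all of $I_c$. The vector $\bar\xi_c-\tilde\xi_c$ is centered Gaussian with covariance at most $(K/N)I_p$. With high probability, every flex therefore satisfies
$$\sum_k\sum_{j\notin I_k}|v_k(x_j)|=-\sum_jv_{c_j}(x_j)=\frac nK\sum_cw_c^\top(\bar\xi_c-\tilde\xi_c)\le2n\sqrt{\frac d{NK}}\ \sum_c|w_c|.\tag{15}$$

Fix $k$, and let $\Xi$ be the noise matrix of the $n'$ samples outside $I_k$. Let $P$ be the projection of $\mathbb R^{n'}$ that subtracts class means. It has rank $n'-K+1$. For $B=\{y:Py=y,\ \|y\|_\infty\le1\}$,
$$\sum_{j\notin I_k}|v_k(x_j)|\ge\max_{y\in B}y^\top\Xi w_k .$$

In the auxiliary problem of (12), let $\chi^R$ be $\chi$ with its entries clipped to $[-R,R]$. Put $e=\chi-\chi^R$, and choose $y=P\chi^R/(2R)\in B$. Then
$$2R\big(y^\top\chi-|y||\omega|\big)\ge\tfrac12\big(|P\chi|^2-|\omega|^2\big)-|e|\big(|P\chi|+|\omega|\big).$$
The mean of $|P\chi|^2-|\omega|^2$ is $n'-d\ge\varepsilon n'/3$. For $R=R(\varepsilon)$ large enough, the following hold except with probability exponentially small in $n'$:
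$$|P\chi|^2-|\omega|^2>\frac{\varepsilon n'}4,\qquad|P\chi|+|\omega|\le3\sqrt{n'},\qquad|e|\le\frac{\varepsilon\sqrt{n'}}{48}.$$
The auxiliary value then exceeds $\varepsilon n'/(32R)\ge\varepsilon n/(64R)$.

By (12) and a union bound over $k$, the left side of (15) is at least $\frac{\varepsilon n}{64R}\sum_k|w_k|$ with high probability. This contradicts (15) once $C_\varepsilon>(128R/\varepsilon)^2$, so no flex exists. ∎
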